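\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Converse theorems for the gamma tail statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwashita and Klar [A gamma tail statistic and its asymptotics, 2023] interpret a plateau of
$g(d)=\Ex[\,|X_1-X_2|/(X_1+X_2)\mid X_1+X_2>d\,]$ at a certain height $c(\alpha)$ as evidence of a gamma tail with shape $\alpha$. We prove the converse theorem behind this interpretation for all distributions with eventually increasing mean excess function, and hence for all eventually log-convex densities: $g(d)\to c(\alpha)$ if and only if $P(X>x)=x^{\alpha-1}\ell(x)e^{-\beta x}$ with $\beta>0$ and $\ell$ slowly varying. For all sufficiently small $\alpha$, the limit implies an integrated form of this relation without any assumption on the distribution. For every $\alpha$, it implies an exponential rate and a sharp upper bound on the polynomial factor. The main tool is a maximum principle for the argument of the Laplace transform.
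\end{abstract}

\section{Introduction}\label{sec1}

Let $X,X_1,X_2$ be independent positive random variables with common distribution function $F=1-\bar F$ and unbounded support. A density is not assumed. We write
\[
S=X_1+X_2,\qquad R=\frac{|X_1-X_2|}{S},\qquad g(d)=\Ex[R\mid S>d].
\]
The function $g$ is due to \citet{AL}, who used it to separate log-concave from log-convex tails; see also \citet{Le}. \citet{IK} observed that for a gamma distribution with shape $\alpha$ it has the constant value
\[
c(\alpha)=\Ex|2V_\alpha-1|=\frac{\Gamma(\alpha+1/2)}{\sqrt\pi\,\Gamma(\alpha+1)},\qquad V_\alpha\sim\mathrm{Beta}(\alpha,\alpha).
\]
The map $\alpha\mapsto c(\alpha)$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$. They proposed to recognize gamma tails by a plateau of $g$, and to read off the shape from its height. For four of their precipitation series this gives shapes between $0.31$ and $0.73$.

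We say that $F$ has a \emph{gamma tail with shape $\alpha$} if
\begin{equation}\label{tail}
\bar F(x)=x^{\alpha-1}\ell(x)e^{-\beta x}
\end{equation}
for some $\beta>0$ and some slowly varying $\ell$. A direct computation shows that \eqref{tail} implies $g(d)\to c(\alpha)$. The use of $g$ as a diagnostic depends on the opposite implication, which is the subject of this paper.

Even the case of constant $g$ needs a proof. Proposition 1 of \citet{IK} states that only gamma distributions have this property. Its proof passes from a constant conditional mean to independence, and then applies the theorem of \citet{Lu}. This passage is not valid: the ratio $(X_1-X_2)/S$ has conditional mean zero for every $F$. We therefore make no use of that statement.

The related results that we know of do not close this gap. Characterizations through Gini's mean difference assume full independence \citep[see][]{LS}. Constant regression of $R^2$ leads to a differential equation for the Laplace transform \citep{LL}. Prescribing a quantile along an exponential family leads to a linear convolution equation \citep{PKL}. \citet{BKR1,BKR2} describe the gamma limits of exponential families, starting from convergence of the whole tilted law. In our problem a single conditional moment is given, and the resulting equation is nonlinear and nonlocal, with a kernel that changes sign. The closest analogue occurs in coagulation theory, where \citet{NV} derive a quadratic equation for the prefactor of an exponential tail and prove uniqueness for nearly constant kernels.

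In Sec.~\ref{sec2} we show that $g(d)\to c(\alpha)$ always forces an exponential rate $\beta\in(0,\infty)$, and that $\int_0^x e^{\beta y}dF(y)$ then grows with index at most $\alpha$ (Theorem~\ref{thm-index}). Sec.~\ref{sec3} contains a maximum principle which identifies scaling limits of this function. The two main results follow. In Sec.~\ref{sec4} we prove that $g(d)\to c(\alpha)$ is equivalent to \eqref{tail} whenever the mean excess function is eventually nondecreasing (Theorem~\ref{thm-main}). This covers the entire log-convex class of Asmussen and Lehtomaa, and all shapes $\alpha\le1$. In Sec.~\ref{sec5} we remove every assumption on $F$ when $\alpha$ is below an absolute constant $\alpha_0$ (Theorem~\ref{thm-small}). Both theorems include a characterization by constancy of $g$. We do not compute $\alpha_0$, and for arbitrary $F$ and $\alpha>\alpha_0$ we claim only the results of Sec.~\ref{sec2}.

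For regular variation, including Karamata's theorems, we refer to \citet{BGT}. The letter $C$ denotes constants that may change from line to line.

\section{Distributions for which \texorpdfstring{\boldmath $g$}{g} converges}\label{sec2}

From now on $\alpha>0$ and $c=c(\alpha)$. Put
\[
M(t)=\Ex e^{tX},\quad \beta=\sup\{t:M(t)<\infty\},\quad
a_-=\frac{1-c}{2c},\quad a_+=\frac{1-c^2}{2c^2}.
\]

\subsection{The exponential rate}

Let $w\ge0$ be continuous and nondecreasing, with $\Ex w(S)<\infty$. For $D>0$ we have $w(S)=w(\min(S,D))+\int_D^\infty\ind(S>y)\,dw(y)$, and so
\begin{equation}\label{weight}
\big|\Ex[(R-c)w(S)]\big|\le w(D)+\Ex w(S)\,\sup_{d\ge D}|g(d)-c|.
\end{equation}

\begin{proposition}\label{prop-rate}
If $g(d)\to c$, then $0<\beta<\infty$ and $M(\beta)=\infty$. As $t\uparrow\beta$, all limit points of $(\beta-t)M'(t)/M(t)$ lie in $[a_-,a_+]$.
\end{proposition}

\begin{proof}
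By Lemma~\ref{lem-div} in Appendix~\ref{app}, $M(\beta)=\infty$ if $\beta$ is finite. In particular $\beta>0$. For $w(s)=s^ke^{ts}$ and fixed $D$, we have $w(D)/\Ex w(S)\to0$ as $t\uparrow\beta$. This follows from $M(\beta)=\infty$ if $\beta<\infty$, and from the unbounded support otherwise. Hence \eqref{weight} gives
\begin{equation}\label{abel}
\frac{\Ex[RS^ke^{tS}]}{\Ex[S^ke^{tS}]}\to c,\qquad t\uparrow\beta,\quad k=1,2.
\end{equation}
Let $m=M'/M$. Then
\[
Q_t:=\frac{\Ex[R^2S^2e^{tS}]}{\Ex[S^2e^{tS}]}=\frac{m'(t)}{m'(t)+2m(t)^2},
\qquad -\Big(\frac1m\Big)'(t)=\frac{2Q_t}{1-Q_t}.
\]
By \eqref{abel}, Jensen's inequality and $R^2\le R$, the limit points of $Q_t$ lie in $[c^2,c]$. Those of $-(1/m)'$ therefore lie in $[1/a_+,1/a_-]$. Since $1/m>0$, this forces $\beta<\infty$. Now $M(\beta)=\infty$ gives $1/m(\beta-)=0$, and integration completes the proof.
\end{proof}

\subsection{Scaling limits}

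We call a measure $\mu$ on $(0,\infty)$ a \emph{profile} at level $c$ if its transform $L(z)=\int e^{-zx}\mu(dx)$ exists on $H=\{\re z>0\}$, satisfies $L(1)=1$ and $L(0+)=\infty$, and
\begin{equation}\label{profile}
\iint\big(|x-y|-c(x+y)\big)e^{-t(x+y)}\mu(dx)\mu(dy)=0,\qquad t>0.
\end{equation}
We use the same name for $L$. An example is $L(z)=z^{-\alpha}$, with density $x^{\alpha-1}/\Gamma(\alpha)$. By uniqueness of Laplace transforms, $e^{-t(x+y)}$ in \eqref{profile} may be replaced by any function of $x+y$ for which the integral converges absolutely. If $\mu$ has a density $u$, it follows that
\begin{equation}\label{pointwise}
\int_0^1\big(|2v-1|-c\big)\,u(sv)\,u(s(1-v))\,dv=0\qquad\text{for almost all }s>0.
\end{equation}
Convergence of profiles means locally uniform convergence of their transforms on $H$.

\begin{proposition}\label{prop-profile}
\begin{enumerate}
\item[a)] Every profile satisfies
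\begin{equation}\label{bounds}
a_-\le -tL'(t)/L(t)\le a_+,\qquad t>0.
\end{equation}
The set of profiles at level $c$ is compact, and invariant under the rescalings $L(z)\mapsto L(rz)/L(r)$, $r>0$.
\item[b)] If $g(d)\to c$, every sequence $T_n\to\infty$ has a subsequence along which $M(\beta-z/T_n)/M(\beta-1/T_n)$ converges to a profile.
\item[c)] If $g\equiv c$, then $e^{\beta x}dF(x)/M(\beta-1)$ is a profile.
\end{enumerate}
\end{proposition}

\begin{proof}
Differentiate \eqref{profile} and repeat the computation of $Q_t$. For $m=-L'/L$, this gives $1/a_+\le(1/m)'\le1/a_-$. Since $m(0+)=\infty$, we obtain \eqref{bounds}. Invariance is clear.

Consider a sequence of profiles, or a sequence as in b), with measures $\mu_n$. By \eqref{bounds} or Proposition~\ref{prop-rate}, a subsequence of the transforms converges to the transform $L$ of a measure $\mu$ on $[0,\infty)$, and $L(t)$ lies between $t^{-a_-}$ and $t^{-a_+}$. Thus $\mu(\{0\})=0$ and $L(0+)=\infty$. For every $t>0$, the measures $e^{-tx}\mu_n(dx)$ converge weakly. Hence \eqref{profile} holds in the limit; in case b) we use \eqref{abel} with $k=1$.

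In c), we have $\Ex[R\mid S]=c$, and Proposition~\ref{prop-rate} supplies the other conditions.
\end{proof}

\subsection{Bounds for the polynomial factor}

For $\beta<\infty$, let
\[
U(x)=\int_{(0,x]}e^{\beta y}\,dF(y).
\]
Its Laplace--Stieltjes transform is $M(\beta-z)$. For a gamma distribution $U(x)=Cx^\alpha$, so the exponent $\alpha$ in the next theorem cannot be lowered.

\begin{theorem}\label{thm-index}
Let $g(d)\to c(\alpha)$. For every $\delta>0$ there are $C$ and $x_0$ such that
\[
C^{-1}\lambda^{a_--\delta}\le\frac{U(\lambda x)}{U(x)}\le C\lambda^{\alpha+\delta},\qquad \lambda\ge1,\ x\ge x_0.
\]
\end{theorem}

\begin{proof}
We first show that every profile satisfies
\begin{equation}\label{diverge}
\int x^{-\alpha}e^{-x}\mu(dx)=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}L(1+t)\,dt=\infty.
\end{equation}
Let $k(y)=(c-|\tanh(y/2)|)(2\cosh(y/2))^{-2\alpha}$. The substitution $y=\log(v/(1-v))$ turns its Fourier transform $\hat k$ into a beta integral, which gives
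\[
\Gamma(2\alpha+1)\hat k(\omega)=\int_0^\infty\!\!\int_0^\infty\big(c(x+y)-|x-y|\big)x^{\alpha-1+i\omega}y^{\alpha-1-i\omega}e^{-x-y}\,dx\,dy.
\]
Insert $|x-y|=\pi^{-1}\int_{\mathbb R}(1-\cos\xi(x-y))\xi^{-2}d\xi$. The right side becomes
\[
|\Gamma(\alpha+i\omega)|^2\left(2\alpha c-\frac1\pi\int_{\mathbb R}\frac{1-(1+\xi^2)^{-\alpha}\cosh(2\omega\arctan\xi)}{\xi^2}\,d\xi\right).
\]
This vanishes at $\omega=0$ because $c=c(\alpha)$. It is therefore positive for $\omega\ne0$. By Fourier inversion, $\iint k(\log x-\log y)\nu(dx)\nu(dy)>0$ for every finite nonzero measure $\nu$ on $(0,\infty)$. If $\nu(dx)=x^{-\alpha}e^{-x}\mu(dx)$ were finite, this integral would equal
\[
\iint\big(c(x+y)-|x-y|\big)(x+y)^{-2\alpha-1}e^{-x-y}\mu(dx)\mu(dy)=0.
\]
This proves \eqref{diverge}.

Next, $U(T)/M(\beta-1/T)$ is at most $e$. It is also bounded away from zero for large $T$. Otherwise some profile would have no mass in $(0,1)$, and its transform would decay exponentially, contrary to \eqref{bounds}. So we may replace $U(T)$ by $M(\beta-1/T)$, and the lower bound follows from Proposition~\ref{prop-rate}.

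For the upper bound we use P\'olya peaks \citep[Sec.~2.5]{BGT}. Put $p(T)=T^{-\alpha-\delta}M(\beta-1/T)$. If the bound fails, there are $T_n\ge T_n'\ge n$ with $p(T_n)\ge np(T_n')$. We may assume that $T_n$ maximizes $p$ on $[T_n',T_n]$. By Proposition~\ref{prop-rate}, $T_n/T_n'\to\infty$. A profile obtained along $T_n$ then satisfies $L(t)\le t^{-\alpha-\delta}$ for $t\ge1$, which contradicts \eqref{diverge}.
\end{proof}

\section{A maximum principle for profiles}\label{sec3}

To obtain a gamma tail, we have to show that the scaling limits equal $z^{-\alpha}$. For this purpose we write \eqref{profile} on vertical lines in $H$.

\begin{lemma}\label{lem-id}
For every profile and every $z\in H$,
\begin{equation}\label{id1}
-(1-c)L(z)L'(z)=\frac1{2\pi}\int_{\mathbb R}\big(L(z+i\xi)-L(z)\big)\big(L(z-i\xi)-L(z)\big)\frac{d\xi}{\xi^2}.
\end{equation}
If $L(z)\ne0$, then also
\begin{equation}\label{id2}
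(1-c)\re\frac{L'(z)}{L(z)}=\frac1\pi\int_{\mathbb R}\im\frac{L(z+i\xi)}{L(z)}\,\im\frac{L(z-i\xi)}{L(z)}\,\frac{d\xi}{\xi^2}.
\end{equation}
\end{lemma}

\begin{proof}
Parseval's formula for indicators of intervals gives, for real $x,y$,
\begin{equation}\label{parseval}
\frac1{2\pi}\int_{\mathbb R}(e^{-i\xi x}-1)(e^{i\xi y}-1)\frac{d\xi}{\xi^2}=\frac{|x|+|y|-|x-y|}2.
\end{equation}
The same integral of the absolute value is at most $\sqrt{|xy|}$, so Fubini's theorem applies. Thus the right side of \eqref{id1} is $\iint\min(x,y)e^{-z(x+y)}\mu(dx)\mu(dy)$. By \eqref{profile} and analytic continuation, this equals the left side.

Put $A_\pm(\xi)=L(z\pm i\xi)/L(z)-1$. Since \eqref{parseval} vanishes when $x$ and $y$ have opposite signs, $\int A_+\overline{A_-}\,\xi^{-2}d\xi=0$. Now divide \eqref{id1} by $L(z)^2$ and use
$\re(A_+\overline{A_-})-\re(A_+A_-)=2\im A_+\im A_-$.
\end{proof}

Suppose that $|\arg L|<\pi/2$, and that $\arg L$ attains an extremum over a vertical line. At that point the left side of \eqref{id2} is zero, while the two factors under the integral have the same sign. The following argument extends this observation to suprema that are only approached.

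Call a profile \emph{sectorial} if $L$ has no zeros in $H$, $\sup_H|\arg L|<\pi/2$, and $\log L(e^w)$ is uniformly continuous on the strip $|\im w|<\pi/2$. Then $\log L$ extends continuously to $\bar H\setminus\{0\}$. The function $\vartheta=-\arg L$ is bounded and harmonic, and $\vartheta(\bar z)=-\vartheta(z)$. Consequently,
\[
\gamma:=\sup_H|\vartheta|=\sup_{\eta\ne0}\vartheta(i\eta)\in(0,\pi/2).
\]
Uniform continuity gives $|L(z)|\le CL(|z|)$. Harnack's inequality for $\re L^{\pi/(2\gamma)}$ gives $L(t)\le t^{-2\gamma/\pi}$ for $t\le1$. Together,
\begin{equation}\label{integrable}
|L(z)|\le C\big(1+|z|^{-2\gamma/\pi}\big),\qquad\text{where } 2\gamma/\pi<1.
\end{equation}

\begin{lemma}\label{lem-touch}
If a sectorial profile satisfies $\sup_{0<\eta\le1}|\vartheta(i\eta)|=\gamma$, then $L(z)=z^{-\alpha}$, and hence $\gamma=\alpha\pi/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: on a half-line $\eta\ge\eta_1$, the function $\vartheta(i\eta)$ is identically $\gamma$ or identically $-\gamma$.}
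This is clear if $|\vartheta(i\eta)|=\gamma$ for all $\eta>1$. Otherwise fix $K>1$ with $|\vartheta(iK)|<\gamma$. For $t>0$ let
\[
\gamma_t=\max_{|\eta|\le K}\vartheta(t+i\eta)=\vartheta(t+i\eta_t).
\]
By assumption $\gamma_t\to\gamma_0:=\gamma$ as $t\downarrow0$. Along a sequence we have $\eta_t\to\eta_0$, and $|\eta_0|<K$ by the choice of $K$. The value $\eta_0=0$ is allowed. For $t\ge0$ put
\[
\sigma_t(\eta)=|L(t+i\eta)|\,\sin\big(\gamma_t-\vartheta(t+i\eta)\big).
\]
For small $t$ in the sequence the maximum is interior, so $\re(L'/L)=-\partial_\eta\vartheta$ vanishes at $t+i\eta_t$. By \eqref{id2},
\begin{equation}\label{zero}
\int_0^\infty\sigma_t(\eta_t+\xi)\,\sigma_t(\eta_t-\xi)\,\frac{d\xi}{\xi^2}=0.
\end{equation}

The angle in $\sigma_t$ is at most $2\gamma<\pi$. Hence $\sigma_t\ge0$ on $[-K,K]$, and \eqref{integrable} gives $\sigma_t\ge-C(\gamma-\gamma_t)$ elsewhere. The negative part of the integrand in \eqref{zero} is therefore at most
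\[
C(\gamma-\gamma_t)\big(|\sigma_t(\eta_t+\xi)|+|\sigma_t(\eta_t-\xi)|\big)\,\xi^{-2}\,\ind(\xi\ge K-|\eta_t|).
\]
Its integral tends to zero by \eqref{integrable}, and so does that of the positive part. Fatou's lemma and continuity yield $\sigma_0(\eta_0+\xi)\sigma_0(\eta_0-\xi)=0$ for all $\xi>|\eta_0|$. For each such $\xi$, then,
\[
\vartheta(i(\xi+\eta_0))=\gamma\qquad\text{or}\qquad\vartheta(i(\xi-\eta_0))=-\gamma.
\]
Both conditions are closed. By uniform continuity in $\log z$, they exclude each other for large $\xi$. Since a half-line is connected, one of them holds for all large $\xi$.

\emph{Step 2: identification of $L$.}
By Step 1, for one of the values $a=\pm2\gamma/\pi$, the function $\log L(z)+a\log z$ is real on the imaginary axis outside a disc. By reflection it extends holomorphically to the exterior of that disc. Its imaginary part is bounded, so the singularity at infinity is removable. Thus
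\[
L(z)=z^{-a}\sum_{n\ge0}b_nz^{-n},\qquad b_0>0,
\]
for large $|z|$. The series is real on both axes, so the $b_n$ are real and $b_1=0$. Also $a>0$, because $L(t)\to0$ as $t\to\infty$. By termwise inversion, $\mu$ has the density $\sum_nb_nx^{a+n-1}/\Gamma(a+n)$, where the series converges for all $x>0$.

Insert this density into \eqref{pointwise} and compare powers of $s$. The lowest power gives $c(a)=c$, so $a=\alpha$. If $n\ge2$ were the first further index with $b_n\ne0$, we would obtain
\[
\operatorname{Cov}\big(|2V_\alpha-1|,\;V_\alpha^n+(1-V_\alpha)^n\big)=0.
\]
This is impossible, since the second variable is a strictly increasing function of the first. Hence $L(z)=z^{-\alpha}$.
\end{proof}

\begin{proposition}\label{prop-rigid}
If a profile at level $c(\alpha)$ is sectorial, then $L(z)=z^{-\alpha}$.
\end{proposition}

\begin{proof}
By the Arzel\`a--Ascoli theorem, every sequence $L(r_nz)/L(r_n)$ has a subsequence that converges locally uniformly on $\bar H\setminus\{0\}$. The limit is a sectorial profile.

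First choose $r_n$ with $|\vartheta(ir_n)|\to\gamma$. The absolute value of the argument of the limit has maximum $\gamma$, attained at $i$. Lemma~\ref{lem-touch} gives $\gamma=\alpha\pi/2$.

Next let $\gamma'=\limsup_{\eta\downarrow0}|\vartheta(i\eta)|$, and choose $r_n\to0$ with $|\vartheta(ir_n)|\to\gamma'$. For this limit the maximum is $\gamma'$, again attained at $i$. Hence $\gamma'=\alpha\pi/2=\gamma$. So $L$ itself satisfies the assumption of Lemma~\ref{lem-touch}.
\end{proof}

\section{Distributions with increasing mean excess function}\label{sec4}

\subsection{Log-convex profiles}

A function that is log-convex on $(x_0,\infty)$ and has a finite Laplace transform on $H$ is nonincreasing on $(x_0,\infty)$; otherwise it would grow exponentially.

We also need a closure property. Suppose that the measures $u_n(x)dx$ converge vaguely to a profile $\mu$, where $u_n$ is log-convex and nonincreasing on $(x_n,\infty)$ and $x_n\to0$. Then $\mu$ has a log-convex density $u$, and $u_n\to u$ pointwise. Indeed, $u_n(x)\le(2/x)\int_{x/2}^xu_n$ for large $n$, so these convex functions are locally bounded and have locally uniformly convergent subsequences. Every limit is a continuous density of $\mu$ and satisfies $u((x+y)/2)^2\le u(x)u(y)$. As $\mu\ne0$, it is positive.

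\begin{proposition}\label{prop-convex}
If a profile at level $c(\alpha)$ has a log-convex density, then $L(z)=z^{-\alpha}$.
\end{proposition}

\begin{proof}
Let $u$ be the density. First let $c\le1/2$. The product $u(sv)u(s(1-v))$ is a nondecreasing function of $|2v-1|$. By Chebyshev's integral inequality, \eqref{pointwise} can hold only if $c=1/2$ and the product is constant in $v$. Two convex functions with constant sum are affine, so $\log u$ is affine. The conditions on $L$ give $u\equiv1$, as required.

Now let $c>1/2$. We show that the profile is sectorial. As in P\'olya's criterion for characteristic functions, write $u(x)=u(\infty)+\int(y-x)_+\,\nu(dy)$ with $\nu\ge0$. Then
\begin{equation}\label{polya}
L(z)=\frac{u(\infty)}z+\int y^2\,\Psi(yz)\,\nu(dy),\qquad \Psi(z)=\frac{e^{-z}-1+z}{z^2}.
\end{equation}
On $\bar H$ we have $|\Psi(z)|+|z\Psi'(z)|\le C/(1+|z|)$, and $\Psi(z)=1/z+O(|z|^{-2})$ at infinity. On the imaginary axis,
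\[
\Psi(i\eta)=\frac{1-\cos\eta}{\eta^2}-i\,\frac{\eta-\sin\eta}{\eta^2}.
\]
By the maximum principle, $\re\Psi>0$ in $H$, and $\re\Psi-\im\Psi>0$ in the closed first quadrant. In view of the behaviour at infinity, $\re\Psi-\im\Psi\ge C^{-1}/(1+|z|)$ there. By \eqref{polya} and conjugation,
\[
\re L(z)>0,\qquad |zL'(z)|\le C|L(z)|,\qquad z\in H.
\]
Thus $\log L(e^w)$ is Lipschitz on the strip.

Suppose that $\sup_H|\arg L|=\pi/2$. Rescaling and passing to a limit, we find a profile $\tilde L$ with log-convex density $\tilde u$ whose real part vanishes at a point of the closed unit half circle. This point must be $\pm i$. By \eqref{polya}, $\int(1-\cos y)\,\tilde\nu(dy)=0$. Hence $\tilde u$ is affine on $(0,2\pi)$, and $0<\tilde u(0+)<\infty$. Letting $s\downarrow0$ in \eqref{pointwise} gives $c=1/2$, a contradiction. So Proposition~\ref{prop-rigid} applies.
\end{proof}

\subsection{Characterization of gamma tails}

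Let $e_F(x)=\Ex[X-x\mid X>x]$ be the mean excess function, and let $J(x)=\int_x^\infty\bar F(y)dy$. If $\Ex X<\infty$, the right derivative of $\log J$ is $-1/e_F$. So $e_F$ is eventually nondecreasing exactly when $J$ is eventually log-convex. If $\Ex X=\infty$, we count $e_F\equiv\infty$ as nondecreasing. Tail integrals of log-convex functions are log-convex. The assumption in a) below therefore holds for every eventually log-convex density, and for every eventually decreasing failure rate.

\begin{theorem}\label{thm-main}
\begin{enumerate}
\item[a)] Let $e_F$ be eventually nondecreasing, and let $\alpha>0$. The following statements are equivalent, and they imply $\alpha\le1$.
\begin{enumerate}
\item[(i)] $g(d)\to c(\alpha)$ as $d\to\infty$.
\item[(ii)] $1/e_F(x)=\beta+(1-\alpha)/x+o(1/x)$ as $x\to\infty$, for some $\beta>0$.
\item[(iii)] $F$ has a gamma tail with shape $\alpha$.
\item[(iv)] The law of $X_1/S$ given $S>d$ converges weakly to $\mathrm{Beta}(\alpha,\alpha)$.
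\end{enumerate}
\item[b)] Let $F$ have a log-convex density on $(0,\infty)$. Then $g$ is constant if and only if $F$ is a gamma distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Take $\beta$ from Proposition~\ref{prop-rate} and put $u(x)=e^{\beta x}J(x)$. For $0<t<\beta$,
\[
\int_0^\infty e^{tx}J(x)\,dx=\frac{M(t)-1-t\,\Ex X}{t^2}.
\]
So the Laplace transform of $u$ is finite on $H$ and is asymptotic to $\beta^{-2}M(\beta-z)$ as $z\downarrow0$. The function $u$ is eventually log-convex, hence eventually nonincreasing. Let
\[
u_T(x)=\frac{\beta^2T\,u(Tx)}{M(\beta-1/T)}.
\]
By Proposition~\ref{prop-profile}~b) and the closure property, every sequence $T_n\to\infty$ has a subsequence along which $u_{T_n}$ converges pointwise to the log-convex density of a profile. Proposition~\ref{prop-convex} identifies this density. Thus $u_T(x)\to x^{\alpha-1}/\Gamma(\alpha)$, and $\alpha\le1$. By convexity the right derivatives converge too, so
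\[
T\Big(\beta-\frac1{e_F(T)}\Big)=\frac{u_T'(1)}{u_T(1)}\to\alpha-1.
\]

(ii) $\Rightarrow$ (iii). Integrating $(\log J)'=-1/e_F$ shows that $e^{\beta x}J(x)$ is regularly varying with index $\alpha-1$. Moreover $\bar F=J/e_F\sim\beta J$.

(iii) $\Rightarrow$ (iv). This is the standard computation for convolutions of such tails; compare \citet{Cl}. With $w(x)=e^{\beta x}\bar F(x)$, Karamata's theorem gives
\[
U(x)=1-w(x)+\beta\int_0^xw(y)dy\sim\beta xw(x)/\alpha.
\]
Let $Y=\min(X_1,X_2)$. For continuous $\phi$, the uniform convergence theorem yields
\[
\frac{\Ex[\phi(Y/d);\,Y\le d/2,\,S>d]}{2e^{-\beta d}w(d)U(d)}
=\int_{(0,d/2]}\phi\Big(\frac xd\Big)\frac{w(d-x)}{w(d)}\frac{dU(x)}{U(d)}
\to\int_0^{1/2}\phi(v)(1-v)^{\alpha-1}d(v^\alpha).
\]
The probability $P(Y>d/2)=e^{-\beta d}w(d/2)^2$ is negligible on this scale. In particular $P(S>d)\sim Ce^{-\beta d}w(d)U(d)$, so $S/d\to1$ in probability given $S>d$. Statement (iv) follows by symmetry.

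(iv) $\Rightarrow$ (i) is immediate.

In b), a constant value of $g$ equals $\Ex R\in(0,1)$, so it is $c(\alpha)$ for some $\alpha$. By Propositions~\ref{prop-profile}~c) and~\ref{prop-convex}, $e^{\beta x}dF(x)=Cx^{\alpha-1}dx$. The converse follows from the independence of $R$ and $S$ for gamma variables.
\end{proof}

\begin{remark}
\citet{IK} point out that the limit of the mean excess function does not see the shape of a gamma distribution. Statement (ii) shows that, in the class considered here, a limit of $g$ in $(0,1)$ corresponds exactly to the next term in its expansion.
\end{remark}

\begin{example}
Log-convexity alone does not make the polynomial factor regularly varying. Let $0<\alpha<1$ and $\delta,\omega>0$ with $\delta\omega\sqrt{1+\omega^2}\le1-\alpha$. The density
\[
f(x)=Cx^{\alpha-1}\exp\big(-x+\delta\cos(\omega\log x)\big)
\]
is log-convex. It lies between two multiples of a gamma density, so $g$ stays away from $0$ and $1$. It has no gamma tail, since $\bar F\sim f$. By Theorem~\ref{thm-main}, $g$ has no limit.
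\end{example}

\section{Arbitrary distributions and small shape parameters}\label{sec5}

When $c$ is close to $1$, equation \eqref{profile} itself provides the regularity required in Sec.~\ref{sec3}. Write $\eps=1-c$ and assume $\eps\le1/16$. Then \eqref{bounds} gives
\begin{equation}\label{rough}
|L'(t)|\le2\eps L(t)/t\quad(t>0),\qquad L(t)\le t^{-2\eps}\quad(0<t\le1).
\end{equation}

We begin with the limit $\eps\to0$. Let $q(x,y)=\min(x,y)/\max(x,y)$. Let $\mathcal R$ be the set of measures $\rho$ on $(0,\infty)$ whose Laplace transforms $\hat\rho$ satisfy, for all $t>0$,
\begin{equation}\label{limit}
\frac12\le t\hat\rho(t)\le1,\qquad
-\hat\rho'(t)=\iint\big(1+q(x,y)\big)e^{-t(x+y)}\rho(dx)\rho(dy).
\end{equation}
This is a prefactor equation of the type studied by \citet{NV}.

Take profiles $\mu_n$ at levels $1-\eps_n\to1$, and put $\rho_n(dx)=x\mu_n(dx)/\eps_n$. Then $\hat\rho_n=-L_n'/\eps_n$, and differentiation of \eqref{profile} gives
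\[
\iint\big(1+q(x,y)\big)e^{-t(x+y)}\rho_n(dx)\rho_n(dy)=-L_n(t)\hat\rho_n'(t)+\eps_n\hat\rho_n(t)^2.
\]
We have $a_-/\eps\to1/2$ and $a_+/\eps\to1$, and $L_n(t)\to1$ by \eqref{bounds}. As in Proposition~\ref{prop-profile}, it follows that along a subsequence
\begin{equation}\label{conv}
-L_n'/\eps_n\to\hat\rho\quad\text{locally uniformly on $H$, for some }\rho\in\mathcal R.
\end{equation}
The discontinuity of $q$ at the origin does not matter, since $\hat\rho(t)\le1/t$ excludes an atom at $0$. Lemma~\ref{lem-decay} in Appendix~\ref{app} shows that $\re z\,|\hat\rho(z)|$ is uniformly small near the imaginary axis. The next proof turns this into a power decay for fixed $\eps$.

\begin{proposition}\label{prop-small}
There is $\eps_0>0$ such that every profile at a level $c\in[1-\eps_0,1)$ is sectorial.
\end{proposition}

\begin{proof}
All constants $C$ and $C_0$ in this proof are absolute. For $0<t\le1$ let
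\[
\Theta(t)=\max_L\,\frac t\eps\,\big|L'\big(t+i\sqrt{1-t^2}\big)\big|,
\]
where $L$ runs through the profiles at level $1-\eps$. This function is continuous by compactness, and $\Theta(t)\le2t^{-2\eps}$ by \eqref{rough}.

Let $\delta\in(0,1)$ be an absolute constant, to be chosen below. By Lemma~\ref{lem-decay} there is $t_1\in(0,1)$ such that $\re z\,|\hat\rho(z)|\le\delta/2$ whenever $\rho\in\mathcal R$, $|z|=1$ and $0<\re z\le t_1$. Put $A=3t_1^{-1/8}$ and $t_2=(\delta/A)^8$. We claim that, for small $\eps$,
\begin{equation}\label{claim}
\Theta(t)<At^{1/8},\qquad 0<t\le1.
\end{equation}
For small $\eps$ we have $\Theta<3$ on $[t_1,1]$, and $\Theta<\delta$ on $[t_2,t_1]$ by \eqref{conv}. So \eqref{claim} holds on $[t_2,1]$.

Suppose that it fails somewhere, and let $t<t_2$ be the largest such point. Let $\eta=\sqrt{1-t^2}$ and $z=t+i\eta$, and choose a profile with $t|L'(z)|=\eps At^{1/8}$. By rescaling and conjugation,
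\begin{equation}\label{sector}
|L'(w)|\le\eps A\,L(|w|)\,|w|^{-1/8}(\re w)^{-7/8}\qquad\text{if }\re w\ge t|w|>0.
\end{equation}
Integrating along the unit circle gives $|L(z)-1|\le C\eps A$, which is at most $1/2$ for small $\eps$. We now estimate the increments in \eqref{id1}.

For $|\xi|\le1/4$, integrate $L'$ along the polygon with vertices
\[
z,\qquad z+|\xi|,\qquad z+|\xi|+i\xi,\qquad z+i\xi.
\]
It lies in $3/4\le|w|\le3/2$. Since $t\le1/2\le\eta$, it stays in the sector of \eqref{sector}, except possibly for a final piece of length at most $2t|\xi|$. On that piece $|L'(w)|\le|L'(t)|\le2\eps t^{-1-2\eps}$. Hence
\[
|L(z+i\xi)-L(z)|\le C\eps A\min\big(|\xi|t^{-7/8},|\xi|^{1/8}\big)+4\eps|\xi|t^{-2\eps}.
\]
For $|\xi|>1/4$, use $|e^{-i\xi x}-1|\le2|\xi x|^{1/4}$ and \eqref{rough}:
\[
|L(z+i\xi)-L(z)|\le\frac{2|\xi|^{1/4}}{\Gamma(3/4)}\int_0^\infty s^{-1/4}|L'(t+s)|\,ds\le C\eps|\xi|^{1/4}t^{-1/4-2\eps}.
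\]
Since $\eps\le1/16$ and $A\ge1$, the right side of \eqref{id1} has modulus at most $C\eps^2A^2t^{-3/4}$. The left side has modulus at least $\frac12\eps^2At^{-7/8}$. Thus $1\le C_0At^{1/8}<C_0\delta$, where we may take $C_0>1$. The choice $\delta=1/C_0$ gives a contradiction, and \eqref{claim} is proved.

Now the bound in \eqref{sector} holds on all of $H$, for every profile. Integration along circles gives $|L(w)/L(|w|)-1|\le1/2$. So $L$ has no zeros and $|\arg L|\le\pi/6$. Furthermore,
\[
\Big|\frac d{dw}\log L(e^w)\Big|\le2\eps A\,(\cos\im w)^{-7/8},\qquad|\im w|<\pi/2.
\]
Two points of the strip at a small distance $h$ can be joined by first moving both a distance $h$ towards the interior. The last bound then shows that the values of $\log L(e^w)$ differ by $O(h^{1/8})$. This proves uniform continuity.
\end{proof}

\begin{theorem}\label{thm-small}
There is an absolute constant $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$ and every distribution $F$ on $(0,\infty)$ with unbounded support.
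\begin{enumerate}
\item[a)] If $g(d)\to c(\alpha)$, there are $\beta>0$ and a slowly varying function $\ell$ with
\begin{equation}\label{integrated}
\int_{(0,x]}e^{\beta y}\,dF(y)=x^\alpha\ell(x).
\end{equation}
\item[b)] $g\equiv c(\alpha)$ if and only if $F$ is a gamma distribution with shape $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Define $\alpha_0$ by $c(\alpha_0)=1-\eps_0$. By Propositions~\ref{prop-rigid} and~\ref{prop-small}, the only profile at level $c(\alpha)$ is $z^{-\alpha}$. In a), Proposition~\ref{prop-profile}~b) gives $M(\beta-z/T)/M(\beta-1/T)\to z^{-\alpha}$ as $T\to\infty$. Karamata's Tauberian theorem yields \eqref{integrated}. Part b) follows from Proposition~\ref{prop-profile}~c).
\end{proof}

\begin{remark}
For arbitrary $F$, \eqref{integrated} cannot be replaced by \eqref{tail}. If $X-1$ is negative binomial with index $\alpha$, then $X_1-1$ given $S$ is beta-binomial, so $g(d)\to c(\alpha)$. But $e^{\beta x}\bar F(x)$ contains a nonconstant periodic factor. If $e^{\beta x}\bar F(x)$ is eventually monotone, then \eqref{tail} follows from \eqref{integrated} by the monotone density theorem, because $\int_0^\infty e^{tx}\bar F(x)dx=(M(t)-1)/t$.
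\end{remark}

\appendix
\section{Proofs of two auxiliary results}\label{app}

The first proof uses truncated exponential weights, in the spirit of \citet{FK}.

\begin{lemma}\label{lem-div}
If $g(d)\to c<1$ and $\beta<\infty$, then $M(\beta)=\infty$.
\end{lemma}

\begin{proof}
Suppose that $M(\beta)<\infty$. Under $\tilde P$, let $X_1,X_2$ be independent with law $e^{\beta x}dF(x)/M(\beta)$. Put $\delta=(1-c)/2$. Choose $D$ such that $|g-c|\le\delta$ on $[D,\infty)$ and $\tilde P(X_1>D)\le\delta/6$. For $t,K>0$ let
\[
h(s)=e^{t\min(s,K)}-1,\qquad\Phi=\tilde\Ex h(X_1).
\]
Inequality \eqref{weight} with $w(s)=e^{\beta s}h(s)$ gives
\[
\delta\Phi\le\delta\,\tilde\Ex h(S)\le\tilde\Ex[(1-R)h(S)]+Ch(D),
\]
with $C$ independent of $t$ and $K$.

Let $0<x\le y$. Then $h(x+y)\le h(y)+h(x)(1+h(y))$. Also $(x/y)h(y)\le h(x)(1+h(y))$. For $x>K$ this is clear from $h(x)=h(y)$; for $x\le K$ it follows from $h(y)\le ty(1+h(y))$ and $tx\le h(x)$. Hence
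\[
\frac{2x}{x+y}\,h(x+y)\le3h(x)+3h(x)h(y).
\]
Since $\tilde\Ex h(\min(X_1,X_2))\le h(D)+\tilde P(X_2>D)\Phi$, we arrive at
\[
\frac\delta2\,\Phi\le3\Phi^2+C(e^{tD}-1).
\]
For fixed $t$, the quantity $\Phi$ increases continuously from $0$ to $\infty$ with $K$, by the definition of $\beta$. Choose $K$ with $\Phi=\delta/12$. Then $\delta^2/48\le C(e^{tD}-1)$, which is false for small $t$.
\end{proof}

\begin{lemma}\label{lem-decay}
As $t\downarrow0$,
\[
\sup\big\{\re z\,|\hat\rho(z)|:\ \rho\in\mathcal R,\ 0<\re z\le t|z|\big\}\to0.
\]
\end{lemma}

\begin{proof}
The set $\mathcal R$ is compact under convergence of transforms, and invariant under $\hat\rho(z)\mapsto r\hat\rho(rz)$. So it suffices to prove that $t|\hat\rho(t+i)|\to0$ uniformly on $\mathcal R$. By \eqref{limit}, each $\rho\in\mathcal R$ charges every interval $(0,x)$. In particular, it is not concentrated on a point or on a translate of a lattice.

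Let $\rho_t(dx)=e^{-tx}\rho(dx)$, and let $\kappa_t$ be the image of $q(x,y)\rho_t(dx)\rho_t(dy)$ under addition. Write $|\kappa_t|$ for its total mass. Then \eqref{limit} gives
\begin{equation}\label{flow}
-\partial_t\rho_t=\rho_t*\rho_t+\kappa_t,\qquad-\hat\rho'(t)=\hat\rho(t)^2+|\kappa_t|,
\end{equation}
where the first derivative exists in total variation. As $\rho$ is not a point mass, $|\kappa_t|/\hat\rho(t)^2<1$. By compactness and scaling, this ratio is bounded away from $1$, uniformly in $\rho$ and $t$. Integrating $(1/\hat\rho)'$, we obtain a constant $a_0$ with
\[
t\hat\rho(t)\ge a_0>1/2,\qquad t>0,\ \rho\in\mathcal R.
\]

Let $p_j(x)=e^{-x}x^j/j!$. For a finite signed measure $\lambda$ on $(0,\infty)$, put
\[
\|\lambda\|=\sum_{j\ge0}\Big|\int e^{-ix}p_j(x)\,\lambda(dx)\Big|.
\]
This seminorm is bounded by the total variation. It is submultiplicative under convolution, because $p_n(x+y)=\sum_{j+k=n}p_j(x)p_k(y)$. The function $N(t)=\|\rho_t\|$ is locally Lipschitz, and $|\hat\rho(t+i)|\le N(t)\le\hat\rho(t)$. By \eqref{flow}, almost everywhere,
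\begin{equation}\label{Nprime}
-N'(t)\le N(t)^2+\|\kappa_t\|.
\end{equation}

We use two bounds for $\|\kappa_t\|$. The first is $\|\kappa_t\|\le|\kappa_t|$. For the second, set $q(j,k)=0$ if $jk=0$. From $q(x',y)\ge q(x,y)q(x,x')$ we get
\[
|q(x,y)-q(j,k)|\le\frac{|j-x|}x+\frac{|k-y|}y.
\]
Expand $p_n(x+y)$ in the definition of $\|\kappa_t\|$, and replace $q(x,y)$ by $q(j,k)\le1$ in the term with indices $j,k$. Since $\sum_jp_j(x)|j-x|\le\sqrt x$,
\begin{equation}\label{kappa}
\|\kappa_t\|\le N(t)^2+2\hat\rho(t)\int x^{-1/2}\rho_t(dx)\le N(t)^2+4t^{-3/2}.
\end{equation}
The last step uses $\int x^{-1/2}\rho_t(dx)=\pi^{-1/2}\int_0^\infty s^{-1/2}\hat\rho(t+s)\,ds\le\sqrt{\pi/t}$.

Put $t=e^{-\tau}$, $a=t\hat\rho(t)$, $b=tN(t)$ and $\Delta=a-b$, and let a dot denote differentiation in $\tau$. Subtracting \eqref{Nprime} from \eqref{flow} and using the first bound, and then combining \eqref{Nprime} with \eqref{kappa}, we find
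\begin{equation}\label{ode}
\dot\Delta\ge\Delta\,(a+b-1),\qquad\dot b\le b\,(2b-1)+4e^{-\tau/2}.
\end{equation}
Fix $\delta\in(0,1/4)$, and choose $\tau_0$ with $4e^{-\tau_0/2}<\delta/2$. The term $j=0$ of the seminorm gives
\[
\Delta\ge t\big(\hat\rho(t+1)-|\hat\rho(t+1+i)|\big)>0,
\]
because $\rho$ is not concentrated on a translate of a lattice. By compactness, $\Delta(\tau_0)$ has a positive lower bound on $\mathcal R$.

As long as $b\ge\delta$, we have $\Delta^2/b\le1/\delta$, while \eqref{ode} gives
\[
\frac d{d\tau}\log\frac{\Delta^2}b\ge2a_0-1-\frac4\delta\,e^{-\tau/2}.
\]
Since $a_0>1/2$, there is $\tau_1$, independent of $\rho$, such that $b<\delta$ at some point of $[\tau_0,\tau_1]$. For $\tau\ge\tau_0$, the upper bound for $\dot b$ in \eqref{ode} is negative when $b$ is near $\delta$. Thus $b\le\delta$ for all $\tau\ge\tau_1$, which proves the lemma.
\end{proof}

\end{document}
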